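\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf Principal Axis Alignment in High-Frequency\\ Bio-Inspired 3D Source Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive averaging predicts that the roll-and-yaw source seeker of Abdelgalil and Taha carries a fixed axis, and leaves its final attitude undetermined. We determine that attitude for smooth fields with compact superlevel sets whose only critical point is a nondegenerate maximum with distinct Hessian eigenvalues. For initial conditions in a given compact set, a sufficiently high frequency and a fast filter, we prove that the axis eventually obeys a Landau--Lifshitz equation driven by the Hessian, up to a higher order error. Every such trajectory converges to one of six invariant tori, and almost every one ends with its axis close to the direction of greatest curvature. This orientation minimizes the local convergence rate of the averaged system. A third harmonic in the roll input selects the direction of least curvature instead, which maximizes that rate.
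\end{abstract}

\section{Introduction}
From an early stage, the theory of averaging had two goals: to approximate trajectories on long time intervals, and to locate the invariant sets on which they settle \cite{bm,svm}. The second goal led to the integral manifold theorems of Bogoliubov, Mitropolskii and Hale \cite{bm,hale}, which require hyperbolicity of the averaged system. A variable that is constant in the averaged system falls outside their reach. Its fate is decided by the terms that averaging discards.

Extremum seeking has drawn on both parts of the theory. For 3D vehicles, Cochran et al.\ \cite{cochran} and Lin et al.\ \cite{lin} described ring-shaped attractors by a local analysis in fields with spherical level sets. Nonlocal results, such as \cite{matveev,suttner} and those based on Lie bracket approximation \cite{durr}, guarantee arrival in a neighborhood of the source. In this second line of work, Abdelgalil and Taha \cite{at} extended the planar law of \cite{sk} to a rigid body with constant speed, one collocated sensor, and roll and yaw inputs. By averaging recursively over the time scales $\omega t$ and $\sqrt\omega\,t$, they obtained a system that can be written as
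\begin{equation}\label{eq:rora}
\dot p=\tfrac12(I+nn^\intercal)\nabla c(p),\qquad \dot n=0 .
\end{equation}
Here $c$ is the signal strength and the unit vector $n$ is the axis about which the vehicle's turning circle spins. They deduced practical stability of $\{p^*\}\times\SO$, where $p^*$ is the source. The companion design \cite{aet} has the same target set.

According to \eqref{eq:rora}, the seeker is twice as responsive along $n$ as across it, and every direction $n$ is in equilibrium. In this paper we ask where the axis of the actual vehicle ends up. Let $H=-\nabla^2c(p^*)$ be positive definite. We show that, at high frequency and with negligible filter lag, the axis evolves near the source to leading order by
\begin{equation}\label{eq:oja}
\dot k=\frac{\alpha^2}{\omega}(I-kk^\intercal)Hk ,
\end{equation}
where $k$ is $n$ with its ripple removed and $\alpha$ is the roll gain. This is Oja's principal component flow \cite{oja}, running on the time scale $t/\omega$. A filter lag of order $1/\omega$ adds a precession on the time scale $t/\sqrt\omega$ and turns \eqref{eq:oja} into a Landau--Lifshitz equation \cite{ll} (Theorem~\ref{thm:avg}).

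We then pass from approximation to the exact closed loop. For smooth single-peak fields for which $H$ has distinct eigenvalues, and at sufficiently high frequency, all trajectories from a given compact set converge to one of six invariant tori, and almost all converge to one of two (Theorem~\ref{thm:tori}). To our knowledge, this is the first nonlocal determination of the final attitude of a 3D extremum seeking vehicle in a field without symmetry. The law of \cite{at} turns out to select a worst orientation for \eqref{eq:rora}, and one extra harmonic makes it select a best one (Corollary~\ref{cor:design}).

Alignment laws are familiar for microswimmers. Helical swimmers align with a chemical gradient \cite{fj}, a Landau--Lifshitz--Gilbert equation describes alignment with a viscosity gradient \cite{visco}, and rapidly spinning bodies in a flow obey averaged Jeffery equations \cite{ishimoto}. The effect studied here occurs where the gradient vanishes, and it is produced by the feedback alone. It also differs from Newton-based extremum seeking \cite{gkn}, which estimates the Hessian with dedicated demodulation signals and filter states.

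\section{Invariant Tori with Widely Separated Rates}
We need an integral manifold theorem that is uniform in the ratios between the rates of its subsystems. Consider
\begin{equation}\label{eq:gen}
\theta'=\lambda+g_0(\phi,\theta,w),\qquad w_i'=A_iw_i+g_i(\phi,\theta,w),\quad i=1,2,3,
\end{equation}
where a prime denotes $d/d\phi$, $\theta\in\R$ and $w_i\in\R^{n_i}$. We use the maximum $\|\cdot\|$ of the Euclidean norms of the blocks.

\begin{asmp}\label{as:gen}
There are $L\geq1$ and $0<\rho_0\leq\min(\rho_1,\rho_2,\rho_3)$ such that:
\begin{itemize}
\item[A1] Each $g_i$ is continuous, bounded, and $2\pi$-periodic in $\phi$ and $\theta$.
\item[A2] Each $A_i$ is hyperbolic, with stable projection $\Pi_i$. Its Green's function, $G_i(s)=e^{A_is}\Pi_i$ for $s\geq0$ and $G_i(s)=-e^{A_is}(I-\Pi_i)$ for $s<0$, satisfies $|G_i(s)|\leq Le^{-\rho_i|s|}$.
\item[A3] For $0\leq i\leq3$, the Lipschitz constant of $g_i$ in $(\theta,w)$ is at most $\rho_i/(8L)$.
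\end{itemize}
\end{asmp}

\begin{lem}\label{lem:torus}
Under Assumption~\ref{as:gen}, the solutions of \eqref{eq:gen} with $w$ bounded on $\R$ fill an invariant Lipschitz torus $w=\Psi(\phi,\theta)$. Every solution with $w$ bounded in forward time approaches it as $O(e^{-\rho_0\phi/2})$. If all $A_i$ are Hurwitz, the torus is asymptotically stable. Otherwise, at each initial time, the initial values of the forward bounded solutions form a null set.
\end{lem}
\begin{proof}
We use the classical Lyapunov--Perron argument (cf.\ \cite{hale}). The solutions with $w$ bounded on $\R$ and $\theta(\phi_1)=\theta_1$ are the fixed points of
\begin{equation}\label{eq:lp}
\theta(\phi)=\theta_1+\int_{\phi_1}^{\phi}(\lambda+g_0)\,ds,\qquad
w_i(\phi)=\int_{\R}G_i(\phi-s)\,g_i\,ds .
\end{equation}
In the norm $\sup_\phi e^{-\rho_0|\phi-\phi_1|/2}\|\cdot\|$, the first component has Lipschitz constant at most $(2/\rho_0)\rho_0/(8L)$ and the others at most $(4L/\rho_i)\rho_i/(8L)=1/2$. So there is a unique fixed point, and it is Lipschitz in $\theta_1$. Put $\Psi(\phi_1,\theta_1)=w(\phi_1)$. Uniqueness gives periodicity and invariance. Solutions on the graph have bounded velocity, so $\Psi$ is also Lipschitz in $\phi_1$.

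A solution with $w$ bounded on $[\phi_0,\infty)$ satisfies $w_i(\phi)=G_i(\phi-\phi_0)w_i(\phi_0)+\int_{\phi_0}^\infty G_i(\phi-s)g_i\,ds$. For the difference $\Delta$ of two such solutions and any $\phi_1\geq\phi_0$, the same weighted estimate on $[\phi_0,\infty)$ gives
\[
\|\Delta w(\phi_1)\|\leq2|\Delta\theta(\phi_1)|+2Le^{-\rho_0(\phi_1-\phi_0)/2}\max_i|\Pi_i\Delta w_i(\phi_0)| .
\]
Comparison with the solution on the torus that has the same $\theta(\phi_1)$ proves the attraction. If all $A_i$ are Hurwitz, all solutions are forward bounded and the attraction is uniform on bounded sets, which implies asymptotic stability. Otherwise, take $\phi_1=\phi_0$. The unstable components of a forward bounded initial value are then a Lipschitz function of its other components, so these values form a null set.
\end{proof}

\section{Averaging of the Attitude Dynamics}
Let $p\in\R^3$ and $R\in\SO$ be the position and attitude of the vehicle, and write $\hat v w=v\times w$. We study the closed loop
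\begin{equation}\label{eq:loop}
\begin{gathered}
\dot p=\sqrt{2\omega}\,Re_1,\qquad \dot R=R(\Omega_\parallel\hat e_1+\Omega_\perp\hat e_3),\qquad \mu\dot z=c(p)-z,\\
\Omega_\perp=\omega-\dot z,\qquad \Omega_\parallel=\alpha\sqrt{2\omega}\,\gamma(\phi),\\
\phi=\omega t-z-\pi/4,\qquad \gamma(\phi)=2\cos\phi+2\beta\cos3\phi .
\end{gathered}
\end{equation}
For $\beta=0$ this is exactly the system of \cite{at}. With $\phi\in\R/2\pi\mathbb Z$ as a state, it is an autonomous system in $(p,R,z,\phi)$ with a complete flow. Define
\[
\eps=\sqrt{2/\omega},\qquad \delta=\alpha\eps,\qquad \nu=\mu\omega,\qquad F=Re^{-\phi\hat e_3},\qquad n=Fe_1 .
\]
Thus $\eps$ is the turning radius, $\delta$ measures roll against yaw, and $\nu$ measures the filter lag.

\begin{rem}
In terms of the intermediate rotation $\mathbf Q$ and the matrix $\mathbf A$ of \cite{at}, one has $n=\mathbf Q(e_1+e_2)/\sqrt2$ and $\mathbf Q\mathbf A\mathbf Q^\intercal=\frac12(I+nn^\intercal)$. This gives the form \eqref{eq:rora} of their averaged system.
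\end{rem}

\begin{asmp}\label{as:c}
The field $c\in C^\infty(\R^3;\R)$ has compact superlevel sets and exactly one critical point $p^*$, and $H=-\nabla^2c(p^*)$ is positive definite.
\end{asmp}

Fix $\beta\in\R$, numbers $\alpha_0,\bar\nu>0$ and a compact set $\mathcal K\subset\R^3\times\R$. A \emph{trajectory from $\mathcal K$} is a solution with $(p(t_0),z(t_0))\in\mathcal K$ and arbitrary $t_0$ and $R(t_0)$. We work in the parameter range
\begin{equation}\label{eq:range}
\alpha\geq\alpha_0,\qquad \delta\leq\delta_0,\qquad 0<\nu\leq\bar\nu .
\end{equation}
For fixed $\alpha$, this says that $\omega$ is large and $\mu\leq\bar\nu/\omega$. The threshold $\delta_0$, the constants $C$ and the constants in $O(\cdot)$ depend only on $c,\beta,\alpha_0,\bar\nu,\mathcal K$. We will use $\eps\leq\delta/\alpha_0$ repeatedly. Finally, put
\begin{equation}\label{eq:ab}
a=\frac{(1-\beta)\nu}{1+4\nu^2},\qquad
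b=\frac{3-2\beta+4\nu^2(6-5\beta)}{3(1+4\nu^2)^2}+\frac{2\beta^2\nu^2}{(1+4\nu^2)(1+16\nu^2)} .
\end{equation}

\begin{thm}\label{thm:avg}
Under Assumption~\ref{as:c}, there are $\delta_0,C>0$ and field-independent coefficients $a_\delta=a+O(\delta^2)$, $b_\delta=b+O(\delta)$ with the following property. In the range \eqref{eq:range}, along every trajectory from $\mathcal K$ and for all $t\geq t_0+C\log\omega$,
\begin{equation}\label{eq:meridian}
p=p^*+\eps(\sin\phi\;n-\cos\phi\;Fe_2)+O(\eps\delta),
\end{equation}
and there is a unit vector $\bar k(t)=n(t)+O(\delta)$ such that
\begin{equation}\label{eq:LL}
\dot{\bar k}=\delta a_\delta\,H\bar k\times\bar k+\frac{\delta^2}{2}\,b_\delta\,(I-\bar k\bar k^\intercal)H\bar k+O(\delta\eps^2).
\end{equation}
\end{thm}

For $\beta=0$ and $\nu\to0$ we have $a\to0$ and $b\to1$. Since $\delta^2/2=\alpha^2/\omega$, the leading term is then \eqref{eq:oja}.

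\begin{proof}
For fixed $\alpha$, the second term of \eqref{eq:LL} is of fourth order in $\eps$ per turn. We avoid a fourth order expansion by averaging around the exact motion in a constant field.

\subsubsection*{Step I (motion in a constant field)}
Put $u=(\cos\phi,\sin\phi,0)^\intercal$, $y=\dot z/\omega$ and $m=y/(1-y)$. Then $Re_1=Fu$, $\dot F=\Omega_\parallel F\hat u$ and $\dot\phi=\omega/(1+m)$. Where $y<1$, we may use $\phi$ as time:
\begin{equation}\label{eq:phi}
p'=(1+m)\eps Fu,\qquad F'=(1+m)\delta\gamma F\hat u,\qquad \nu y'=(1+m)\big(\eps\nabla c(p)\cdot Fu-y\big).
\end{equation}
The field acts on $(p,F)$ only through $m$. Call a function \emph{even} or \emph{odd} if the shift $\phi\mapsto\phi+\pi$ preserves it or reverses its sign.

Let $\Phi'=\delta\gamma\Phi\hat u$ with $\Phi(0)=I$. Since $\gamma u$ is even with mean $e_1$, we have $\Phi(\pi)=\exp(\pi\delta\hat\ell)$, where $\ell$ is smooth in $\delta$ and equals $e_1$ at $\delta=0$. Let $\lambda=\delta|\ell|$, and let $G$ be the smallest rotation taking $\ell/|\ell|$ to $e_1$. The Floquet factor $P=e^{-\lambda\phi\hat e_1}G\Phi$ is even. For $|\lambda|<1$, the operator $d/d\phi+\lambda\hat e_1$ is invertible on odd functions. Hence there is a unique odd $\xi$ such that, with $U=Pu$,
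\begin{equation}\label{eq:floq}
P'+\lambda\hat e_1P=\delta\gamma P\hat u,\qquad \xi'+\lambda e_1\times\xi=U .
\end{equation}
These functions are smooth in $(\phi,\delta)$, including at $\delta=0$.

Write $P=I+\delta\hat\sigma+O(\delta^2)$ and $\lambda=\delta+\lambda_2\delta^2+O(\delta^3)$. The axis of $G$ is orthogonal to $e_1$, so $\sigma_1(0)=0$. The terms of order $\delta$ in \eqref{eq:floq} give
\[
\sigma'=\gamma u-e_1=\big((1+\beta)\cos2\phi+\beta\cos4\phi,\ (1-\beta)\sin2\phi+\beta\sin4\phi,\ 0\big)^\intercal .
\]
The mean $\av\cdot$ of the terms of order $\delta^2$ gives $\lambda_2\hat e_1+\hat e_1\av{\hat\sigma}=\av{\hat\sigma(\hat\sigma'+\hat e_1)}$. Since $\av{(\hat\sigma^2)'}=0$, this reads
\[
\lambda_2e_1+e_1\times\av\sigma=\tfrac12\av{\sigma\times\sigma'}=\big(\tfrac14-\tfrac{\beta^2}{8}\big)e_3 .
\]
Thus $\lambda_2=0$, $\sigma_3=0$ and $\av{\sigma_2}=\frac14-\frac{\beta^2}8$, which determines $\sigma$. Computing $\sigma\times u$ and then solving for $\xi$, we obtain
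\begin{equation}\label{eq:exp}
\begin{aligned}
U&=(\cos\phi,\ \sin\phi,\ \delta\psi)^\intercal+O(\delta^2),&\psi&=\psi_1\cos\phi-\tfrac\beta4\cos3\phi,\\
\xi&=(\sin\phi,\ -\cos\phi,\ \delta\chi)^\intercal+O(\delta^2),&\chi&=(1+\psi_1)\sin\phi-\tfrac\beta{12}\sin3\phi,
\end{aligned}
\end{equation}
where $\psi_1=\frac14+\frac{\beta^2}8$ and $\chi'=\psi+\cos\phi$.

Now define the frame $K=FP^\intercal$, its axis $k=Ke_1=n+O(\delta)$, and the center $q=p-\eps K\xi$. By \eqref{eq:phi} and \eqref{eq:floq},
\begin{equation}\label{eq:qK}
q'=\eps m\,KV,\qquad K'=\lambda K\hat e_1+\delta m\,K\hat W,
\end{equation}
where $V=U-\delta\gamma\,U\times\xi$ is odd and $W=\gamma U$ is even. A function $f(\phi,q,K)$ therefore evolves by $f'=\cD f+m\,\cE f$, where
\[
\cD f=\partial_sf(\phi+s,q,Ke^{s\lambda\hat e_1})\big|_{s=0},\qquad
\cE f=\partial_sf(\phi,q+s\eps KV,Ke^{s\delta\hat W})\big|_{s=0}.
\]

We need two more operators. The first is the steady response of the filter,
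\[
\cL f=\int_0^\infty e^{-s}f(\phi-\nu s,q,Ke^{-\nu s\lambda\hat e_1})\,ds .
\]
It satisfies $(1+\nu\cD)\cL f=f$, and it preserves parity and bounds on derivatives, uniformly in $\nu$. For the second, let $f$ be smooth and polynomial of degree at most four in $K$. Expand $f(\phi+s,q,Ke^{\theta\hat e_1})=\sum_{j\in\mathbb Z,\,|l|\leq4}f_{jl}(\phi,q,K)e^{i(js+l\theta)}$ and put
\[
\av f=f_{00},\qquad \cI f=\sum_{(j,l)\neq(0,0)}\frac{f_{jl}}{i(j+l\lambda)} .
\]
Then $\cD\cI f=f-\av f$, and $\av f$ depends on $K$ only through $k$. For $\lambda\leq1/8$, the denominators with $j\neq0$ have modulus at least $1/2$. Hence, if $f$ and its derivatives are $O(1)$, then $\cI f$ and its derivatives are $O(1/\delta)$. If $f$ is also odd, they are $O(1)$ and $\av f=0$.

\subsubsection*{Step II (approach to the source)}
Choose a ball whose interior contains $\{c\geq\min_{\mathcal K}c-1\}$. The following estimates hold as long as $p$ is in this ball. With $\tau=\omega(t-t_0)$ we have $\nu\,dy/d\tau=\eps\nabla c(p)\cdot Re_1-y$, so $|y|\leq C\nu^{-1}e^{-\tau/\nu}+C\eps$. For $\tau\geq1$, $\nu^{-1}e^{-\tau/\nu}\leq e^{-(\tau-1)/\bar\nu}$. Thus $y=O(\eps)$ after $\tau=C\log(1/\eps)$, and \eqref{eq:phi} applies from then on.

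As in \cite{aet}, we subtract the forced response of the filter. Let $Y=\cL[\nabla c(q+\eps K\xi)\cdot KU]$ and $\tilde y=y-\eps Y$. Then
\begin{equation}\label{eq:filter}
\nu\tilde y'=-(1+m)\tilde y+\nu\eps m\,(\cD-\cE)Y .
\end{equation}
After another time $C\log(1/\eps)$, we have $\tilde y=O(\eps^2)$. Up to this point $p$ has moved by $O(\eps\log(1/\eps))$.

Now $q'=\eps^2N\nabla c(q)+O(\eps^3)$, with $N=KV\,[\cL(KU)]^\intercal$. Put $\tilde q=q-\eps^2(\cI N)\nabla c(q)=q+O(\eps)$. Since $\cE[(\cI N)\nabla c]=O(1)$ and $m=O(\eps)$,
\begin{equation}\label{eq:mob}
\tilde q'=\frac{\eps^2}{2}M(k)\nabla c(\tilde q)+O(\eps^3),\qquad
M(k):=2\av N=\frac{I+kk^\intercal}{2(1+\nu^2)}+O(\delta).
\end{equation}
To verify the last formula, set $\delta=0$. Then $\cL u=(u+\nu\xi)/(1+\nu^2)$, and the mean of $u(\cL u)^\intercal$ is $(I-e_3e_3^\intercal+\nu\hat e_3)/(2+2\nu^2)$. Averaging over rotations about $e_1$ replaces the numerator by $(I+e_1e_1^\intercal)/2$.

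On bounded sets, $\mathcal V=c(p^*)-c(\tilde q)$ is comparable to $|\nabla c(\tilde q)|^2$ and to $|\tilde q-p^*|^2$. So \eqref{eq:mob} gives $\mathcal V'\leq-\eps^2\mathcal V/C+C\eps^4$. Consequently $p$ never leaves the ball, and $q-p^*=O(\eps)$ after a $\phi$-time $C\eps^{-2}\log(1/\eps)$, that is, after a $t$-time $C\log\omega$. From then on $Y$, $\cD Y$ and $\cE Y$ are $O(\eps)$, and $m=O(\eps^2)$. One more use of \eqref{eq:filter} gives $\tilde y=O(\eps^4)$ after a further $\phi$-time $C\log(1/\eps)$.

\subsubsection*{Step III (normal form near the source)}
Put $x=(q-p^*)/\eps$ and $\eta=\tilde y/\eps^4$. Taylor expansion gives $Y=\eps Z+O(\eps^3)$ for bounded $x$, together with derivatives, where
\[
Z=\cL\Big[-(x+K\xi)\cdot HKU+\frac\eps2\nabla^3c(p^*)[x+K\xi,x+K\xi,KU]\Big].
\]
Split $Z=Z_{\rm odd}+Z_0+\eps Z_1$, where $Z_{\rm odd}=-Hx\cdot\cL(KU)+O(\eps)$ is the odd part and
\[
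Z_0=-\cL[K\xi\cdot HKU],\qquad Z_1=\cL\big[\nabla^3c(p^*)[x,K\xi,KU]\big].
\]
By Step II, the trajectories enter and remain in $\{|x|\leq C_1,\ |\eta|\leq C_2\}$. We work on $\{|x|\leq C_1+1,\ |\eta|\leq C_2\}$, and we take $C_2>1+\sup|\nu Z(\cD-\cE)Z|$, which is possible because $Z$ does not depend on $\eta$. The symbol $O_1$ denotes a bound on this domain for a function and its first derivatives. We have $m=\eps^2Z+O_1(\eps^4)$, and $\cE$ now acts as $KV\cdot\partial_x$ plus $\delta$ times a derivative in $K$.

Define
\[
\bar x=x-\eps^2\cI(ZKV),\qquad \zeta=\delta\eps^2\cI(ZKW),\qquad \bar K=e^{-\hat\zeta}K,\qquad \bar k=\bar Ke_1 .
\]
Here $\bar x-x=O_1(\eps)$ and $\zeta=O_1(\eps^2)$, so this is a near-identity change of variables. It gives $\bar x'=\eps^2\av{ZKV}+O_1(\eps^4/\delta)$, and only $Z_{\rm odd}$ contributes to this average.

For the attitude we need the sharper bound $\cE\cI(ZKW)=O_1(1)$. It holds for each of the three parts of $Z$. First, $Z_{\rm odd}KW$ is odd, so it has no small denominators. Second, $Z_0KW$ does not depend on $x$, so $\cE$ supplies a factor $\delta$. Third, $\eps Z_1KW$ contributes $O_1(\eps/\delta)$. Therefore
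\[
\zeta'=\delta\eps^2\big(ZKW-\av{ZKW}\big)+O_1(\delta\eps^4).
\]
By \eqref{eq:qK}, $\bar K'=\lambda\bar K\hat e_1+\hat\varpi\bar K$ with $\varpi=e^{-\hat\zeta}\delta mKW-(I+O_1(\eps^2))\zeta'$. Put $\varpi_0(k)=\av{Z_0KW}$ and $\Lambda(k)x=\av{Z_1KW}$. Together with \eqref{eq:filter}, we arrive at
\begin{equation}\label{eq:nf}
\begin{aligned}
\varpi&=\delta\eps^2\varpi_0(\bar k)+\delta\eps^3\Lambda(\bar k)\bar x+O_1(\delta\eps^4),\\
\bar x'&=-\tfrac12\eps^2M(\bar k)H\bar x+O_1(\eps^3),\\
\nu\eta'&=-\eta+\nu Z(\cD-\cE)Z+O_1(\eps^2).
\end{aligned}
\end{equation}
The Lyapunov function $\bar x\cdot H\bar x$ shows that $\bar x=O(\eps)$ after a further $t$-time $C\log\omega$. From then on $q=p^*+O(\eps^2)$, which proves \eqref{eq:meridian}, and
\begin{equation}\label{eq:kprime}
\bar k'=\delta\eps^2\,\varpi_0(\bar k)\times\bar k+O(\delta\eps^4).
\end{equation}

\subsubsection*{Step IV (the coefficients)}
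For $v\in\R^3$, write $v_\perp=e_2\cdot v+i\,e_3\cdot v$. Put $h=(K^\intercal Hk)_\perp$ and $X=\xi_1\xi_\perp$. Since $\cD(K\xi)=KU$, we have $Z_0=-\cL\cD(\frac12K\xi\cdot HK\xi)$.

Replace $K$ by $Ke^{\theta\hat e_1}$. In the frame $K$, the transverse part of $KW$ becomes $e^{i\theta}W_\perp$. So only the $e^{-i\theta}$ harmonic of $\frac12K\xi\cdot HK\xi$ contributes to the transverse part of $\varpi_0$, and this harmonic is $\frac12h\overline Xe^{-i\theta}$. The operator $\cL\cD$ multiplies $e^{-i(j\phi+\theta)}$ by $-iT(j+\lambda)$, where $T(s)=s/(1-i\nu s)$. Hence $(K^\intercal\varpi_0)_\perp=\frac i2\Gamma h$, with
\[
\Gamma=\sum_jT(j+\lambda)\,d_j,\qquad d_j=\overline{X^{(j)}}\,W_\perp^{(j)},
\]
where the superscript $(j)$ denotes the coefficient of $e^{ij\phi}$. The map $v\mapsto k\times v$ acts on transverse parts as multiplication by $i$, so
\begin{equation}\label{eq:field}
\varpi_0(k)\times k=\tfrac12\re\Gamma\;(I-kk^\intercal)Hk+\tfrac12\im\Gamma\;k\times Hk .
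\end{equation}

By \eqref{eq:exp}, up to smooth errors $O(\delta^2)$,
\[
X=-\tfrac12\sin2\phi+i\delta\chi\sin\phi,\qquad W_\perp=(1-\beta)\sin2\phi+\beta\sin4\phi+i\delta\gamma\psi .
\]
Both $\chi\sin\phi$ and $\gamma\psi$ are cosine polynomials. In the first, the coefficients of $\cos2\phi$ and $\cos4\phi$ are $-\frac{1+\psi_1}2-\frac\beta{24}$ and $\frac\beta{24}$. In the second, the coefficient of $\cos2\phi$ is $(1+\beta)\psi_1-\frac\beta4$. It follows that
\[
d_{\pm2}=-\frac{1-\beta}8\pm\delta\,\frac{9-7\beta+\beta^2}{48}+O(\delta^2),\qquad
d_{\pm4}=\mp\frac{\delta\beta^2}{96}+O(\delta^2),
\]
and the other terms contribute $O(\delta^2)$ to $\Gamma$ in total. Using $T(-s)=-\overline{T(s)}$, we find $\im\Gamma=-a+O(\delta^2)$ and
\[
\re\Gamma=\delta\left[-\frac{(1-\beta)(1-4\nu^2)}{4(1+4\nu^2)^2}+\frac{9-7\beta+\beta^2}{12(1+4\nu^2)}-\frac{\beta^2}{12(1+16\nu^2)}\right]+O(\delta^2)=\frac{\delta b}2+O(\delta^2).
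\]
Set $a_\delta=-\im\Gamma$ and $b_\delta=2\re\Gamma/\delta$. Multiplying \eqref{eq:kprime} by $\dot\phi=2\eps^{-2}(1+O(\eps^2))$ gives \eqref{eq:LL}.
\end{proof}

\section{Almost Sure Alignment of the Axis}
The error in \eqref{eq:LL} does not tend to zero in time. That equation alone therefore cannot rule out an open set of trajectories trapped near an unstable eigendirection. We exclude this with Lemma~\ref{lem:torus}.

\begin{asmp}\label{as:gap}
The eigenvalues of $H$ satisfy $h_1<h_2<h_3$, with unit eigenvectors $v_1,v_2,v_3$. The coefficient $b$ in \eqref{eq:ab} has no zero for $\nu\in[0,\bar\nu]$.
\end{asmp}

Let $j^*=3$ if $b>0$ and $j^*=1$ if $b<0$. Recall that $k=FP^\intercal e_1$.

\begin{thm}\label{thm:tori}
Under Assumptions~\ref{as:c} and~\ref{as:gap}, there are $\delta_0,C>0$ such that, in the range \eqref{eq:range}, the system \eqref{eq:loop} has six disjoint invariant Lipschitz 2-tori $\cT_j^\pm$, $j=1,2,3$, with the following properties.
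\begin{enumerate}
\item On $\cT_j^\pm$, \eqref{eq:meridian} holds, $|k\mp v_j|\leq C\eps/\alpha$, and $|n\mp v_j|\leq C\delta$.
\item Every trajectory from $\mathcal K$ converges to one of the tori, with asymptotic exponential rate at least $\delta^2/C$.
\item The tori $\cT_{j^*}^\pm$ are asymptotically stable. The other four are unstable, and for each $t_0$ they attract only a null set of initial conditions $(p,R,z)$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\rho=\delta^2\eps^2$ and $r=\eps/\alpha$. Then $\delta\eps^4=\rho r$, $r\leq C\eps$ and $\delta\eps^3\leq C\rho$. For small $\delta_0$, $\re\Gamma$ has the sign of $b$, and $\delta/C\leq|\re\Gamma|\leq|\Gamma|\leq C$.

\subsubsection*{Step I (charts at the eigendirections)}
Let $v=\pm v_j$ and choose $K_0\in\SO$ with $K_0e_1=v$. For $\bar k$ near $v$, write
\[
\bar K=\exp(\widehat{v\times\kappa})\,K_0e^{\theta\hat e_1},\qquad \kappa\perp v .
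\]
The first two terms of $\varpi$ in \eqref{eq:nf} depend on $\bar K$ only through $\bar k$, so their contributions to $(\kappa',\theta')$ do not depend on $\theta$. The half turn $\Sigma$ about $v$ commutes with $H$, so $\varpi_0(\Sigma k)=\Sigma\varpi_0(k)$. In the chart, $\Sigma$ acts by $(\kappa,\theta)\mapsto(-\kappa,\theta+\pi)$. Hence $\kappa\mapsto-\kappa$ preserves the contribution of $\delta\eps^2\varpi_0$ to $\theta'$ and reverses its contribution to $\kappa'$.

The former thus has derivative $O(\delta\eps^2|\kappa|)$. By \eqref{eq:field}, the latter equals $A_1\kappa+O(\delta\eps^2|\Gamma||\kappa|^3)$, where the remainder has derivative $O(\delta\eps^2|\kappa|^2)$ and
\[
A_1=\tfrac12\delta\eps^2\,(\re\Gamma\;I+\im\Gamma\;\hat v)\,(H-h_jI)\big|_{v^\perp} .
\]

For $j=1,3$, the form $\kappa\cdot(H-h_jI)\kappa$ is definite, and its derivative along $\kappa'=A_1\kappa$ is $\delta\eps^2\re\Gamma\,|(H-h_jI)\kappa|^2$. So $A_1$ contracts for $j=j^*$ and expands for the other index, at a rate at least $\rho/C$. For $j=2$, the matrices $A_1/(\delta\eps^2|\Gamma|)$ lie in a compact family of $2\times2$ matrices with negative determinant. So $A_1$ is a saddle with rates at least $\delta\eps^2|\Gamma|/C$. In all cases, A2 holds with $\rho_1=\rho/C$ and a uniform $L$.

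\subsubsection*{Step II (capture)}
We claim that along every trajectory from $\mathcal K$, the axis $\bar k$ eventually stays within $Cr$ of one of the six points $\pm v_j$. Let $d$ be its distance to these points. It is comparable to $|(I-\bar k\bar k^\intercal)H\bar k|$. Put $E=\operatorname{sgn}(b)\,\bar k\cdot H\bar k$. By \eqref{eq:kprime} and \eqref{eq:field}, there is $C_3$ such that
\begin{equation}\label{eq:lyap}
E'\geq\rho d^2/C\quad\text{and}\quad|\bar k'|\leq C\rho d/\delta\qquad\text{whenever }d\geq C_3r .
\end{equation}
Since $E$ is bounded, the trajectory visits $\{d\leq C_3r\}$ at arbitrarily late times. On that set, $E$ lies in one of three disjoint closed intervals of length $O(r^2)$ around its critical values. Outside these intervals $E$ increases strictly, so it eventually remains in one of them: $|\bar k\cdot H\bar k-h_j|\leq Cr^2$. For $j=1,3$ this proves the claim.

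For $j=2$, \eqref{eq:lyap} gives $E'\geq\delta\,|(d^2)'|/C$ almost everywhere on $\{d\geq C_3r\}$. Integrating from the last visit to $\{d\leq C_3r\}$, we get $\delta(d^2-C_3^2r^2)\leq Cr^2$ at all late times. So $d\leq Cr/\sqrt\delta\leq C\sqrt\eps$, and $\bar k$ remains in the chart at one of $\pm v_2$. There
\[
\kappa'=A_1\kappa+O(\delta\eps^2|\Gamma||\kappa|^3)+O(\rho r).
\]
Let $D=\limsup|\kappa|$. The Green's function representation of a forward bounded solution, with the saddle rate from Step I, gives $D\leq CD^3+Cr$. As $D\leq C\sqrt\eps$, we conclude that $D\leq Cr$.

\subsubsection*{Step III (construction of the tori)}
For each $v$, consider the box $\mathcal B=\{|\kappa|\leq C_4\eps,\ |\bar x|\leq C_4\eps,\ |\eta|\leq C_2\}$, with $\phi$ and $\theta$ arbitrary. For large $C_4$, every trajectory from $\mathcal K$ eventually stays in one of the six boxes. On $\mathcal B$, write \eqref{eq:nf} as
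\[
\theta'=\lambda+g_\theta,\qquad \kappa'=A_1\kappa+g_\kappa,\qquad
\bar x'=-\tfrac12\eps^2M(v)H\bar x+g_x,\qquad \eta'=-\eta/\nu+g_\eta .
\]
The last two linear parts are Hurwitz and satisfy A2 with $\rho_2=\eps^2/C$ and $\rho_3=1/\nu$. We take $\rho_0=\rho_1$. By \eqref{eq:nf} and Step I, the partial derivatives on $\mathcal B$ are bounded by the following quantities, times a constant that may depend on $C_4$:
\[
\begin{array}{c|cccc}
&\partial_\theta&\partial_\kappa&\partial_{\bar x}&\partial_\eta\\ \hline
g_\theta&\rho\eps&\rho&\rho&\rho\eps\\
g_\kappa&\rho\eps&\rho\eps&\rho&\rho\eps\\
g_x&\eps^3&\eps^3&\eps^3&\eps^3\\
g_\eta&1/\nu&1/\nu&1/\nu&\eps^2/\nu
\end{array}
\]
Extend the four functions outside $\mathcal B$ by radial retraction in each of $\kappa,\bar x,\eta$. This preserves their bounds and Lipschitz constants. Now rescale:
\[
w_1=\eps^{-1/4}\kappa,\qquad w_2=\eps^{-1/2}\bar x,\qquad w_3=\eps^{1/4}\eta .
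\]
The table shows that the rescaled system has the form \eqref{eq:gen}, with the Lipschitz constant of each $g_i$ at most $C\eps^{1/4}\rho_i$. So Lemma~\ref{lem:torus} applies when $\delta_0$ is small.

It remains to place the torus of the extended system inside $\mathcal B$. Take $\delta_0$ so small that $C_4^3\eps\leq1$. The constants in this paragraph are then independent of $C_4$. We have $|g_x|\leq C\eps^3$, so \eqref{eq:lp} gives $|\bar x|\leq C\eps$ on the torus. Then $|g_\kappa|\leq C\delta\eps^4$ there, and \eqref{eq:lp} gives $|\kappa|\leq Cr$. Finally, $|\eta|\leq\nu\sup|g_\eta|<C_2$ by the choice of $C_2$. For large $C_4$, the torus thus lies in the interior of $\mathcal B$ and is invariant for \eqref{eq:loop}. Since $k-\bar k=O(\eps^2)$ and $\eps^2\leq r\leq C\delta$, statement 1 follows.

A trajectory that stays in $\mathcal B$ is a forward bounded solution of the extended system. With $\omega\rho=2\delta^2$, Lemma~\ref{lem:torus} gives statement 2. It also gives the asymptotic stability of $\cT^\pm_{j^*}$.

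For $j\neq j^*$, the states whose forward orbit stays in $\mathcal B$ form a closed set, which is null by the lemma and Fubini's theorem. So $\cT_j^\pm$ is unstable. Its basin lies in the union of the preimages of this null set under the flow at integer times, and is null as well. The states corresponding to a given $t_0$ form the hypersurface $\phi+z=\omega t_0-\pi/4$ (mod $2\pi$). By Fubini's theorem, the basin is null in almost every such hypersurface. The flow preserves the basin and maps any of these hypersurfaces diffeomorphically onto any other, so the basin is null in all of them.
\end{proof}

\begin{rem}
By \eqref{eq:meridian}, a typical trajectory ends up close to the meridians of the sphere of radius $\eps$ about the source, with poles $p^*\pm\eps v_{j^*}$. The eigendirection is also available on board without an attitude sensor, since $R^\intercal k=e^{-\phi\hat e_3}P(\phi)^\intercal e_1$ depends only on the controller's phase.
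\end{rem}

\begin{rem}
For fixed $\alpha$, the guaranteed alignment rate is of order $1/\omega$, and $k$ has error $O(\omega^{-1/2})$. The range \eqref{eq:range} also allows $\delta$ to be held fixed, so that roll is a small fixed fraction of yaw. The guaranteed rate is then independent of $\omega$, and the error is $O(1/\omega)$.
\end{rem}

\section{Choice of the Roll Waveform}
By \eqref{eq:mob}, the third harmonic leaves the leading order position dynamics unchanged, and the filter lag only divides its speed by $1+\nu^2$. The local convergence rate of \eqref{eq:rora} is the smallest eigenvalue $\varsigma(n)$ of $\frac12(I+nn^\intercal)H$. The waveform acts on this rate through the axis that it selects.

\begin{cor}\label{cor:design}
Let Assumption~\ref{as:c} hold with $h_1<h_2<h_3$, and let $\bar\nu>0$ be arbitrary. In the range \eqref{eq:range} with $\delta_0$ small, almost every trajectory from $\mathcal K$ satisfies, for all large $t$,
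\[
\begin{aligned}
\beta=0:&\quad n=\pm v_3+O(\delta),&\varsigma(n)&=\min\varsigma+O(\delta),\\
\beta=3:&\quad n=\pm v_1+O(\delta),&\varsigma(n)&=\max\varsigma+O(\delta).
\end{aligned}
\]
The extrema, taken over the unit sphere, are $\min\varsigma=h_1/2$ and $\max\varsigma=\min(h_1,h_2/2)$.
\end{cor}
\begin{proof}
From \eqref{eq:ab},
\[
b\big|_{\beta=0}=\frac{1+8\nu^2}{(1+4\nu^2)^2}>0,\qquad
b\big|_{\beta=3}=-\frac{1+10\nu^2+120\nu^4}{(1+4\nu^2)^2(1+16\nu^2)}<0 ,
\]
so Theorem~\ref{thm:tori} gives the statements on $n$. The matrix $\frac12(I+nn^\intercal)H$ is similar to $\frac12(H+H^{1/2}nn^\intercal H^{1/2})$. This symmetric matrix lies between $H/2$ and $H$ and is a rank one perturbation of $H/2$. Hence $\varsigma$ is Lipschitz and $h_1/2\leq\varsigma\leq\min(h_1,h_2/2)$. The lower bound is attained at $v_3$ and the upper bound at $v_1$.
\end{proof}

\begin{exmp}
Let $c(p)=-\log(1+p^\intercal Hp/2)$ with $H=\operatorname{diag}(1,2,3)$. At the axis selected by $\beta=0$, the decay rates of the linearization of \eqref{eq:rora} are $\frac12$, $1$ and $3$. At the axis selected by $\beta=3$, they are $1$, $1$ and $\frac32$. The slowest rate doubles, and the ratio of fastest to slowest falls from $6$ to $\frac32$. The simulations in \cite{at} use $H=I$, for which both leading terms of \eqref{eq:LL} vanish.
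\end{exmp}

\section{Conclusion}
The attitude that recursive averaging leaves frozen has slow dynamics of its own, governed by the Hessian at the source. For a static single-peak field with distinct Hessian eigenvalues, at high frequency and with a fast filter, these dynamics take almost every trajectory from a given compact set to one of two invariant tori. The roll waveform decides whether the limiting axis is the direction of greatest or of least curvature. The classification does not cover repeated eigenvalues or moving sources.

\end{document}
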